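# Limits of Distribution-Free Prediction in Two-Layer Hierarchical Models with Outcome-Dependent Group Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal methods for repeated measurements on $k$ independent subjects assume that the number of measurements does not react to the measured values. We determine what is possible without this assumption, for prediction sets that threshold a fixed score. The miscoverage of hierarchical conformal prediction and of subsampling can rise from $\alpha$ to $\sqrt\alpha$, and it never exceeds $\sqrt{\alpha/\log 2}$. Our main result identifies an effective group size $n_*$, determined by the shortest fraction $k^{-1/2}$ of the records. For continuous scores, fixed $\alpha$ and $n_*<k$, the minimax root mean squared error of the training-conditional coverage of valid methods has order $(s+n_*^{-1/2})/\sqrt k$, where $s$ bounds the variation between subjects. A new method attains this rate and has finite-sample coverage however the records end. We also find the asymptotically best constant among methods that are valid under optional stopping and overcover by $o(k^{-1/2})$. At a fixed law with continuous scores and independent sizes, it is attained by cutting every record to the length of the shortest.

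*Keywords:* conformal prediction, optional stopping, informative cluster size, minimax lower bound.

## 1. INTRODUCTION

Let $P_1,\ldots,P_k$ be independent random distributions with common law $\Pi$, one for each of $k$ subjects. Subject $j$ generates iid measurements $Y_{j1},Y_{j2},\ldots$ from $P_j$, and we see the *record* $\mathcal D_j=(Y_{j1},\ldots,Y_{jN_j})$. We want a threshold $T$ such that a measurement $Y$ on a new subject satisfies
$$\Pr(Y\le T)\ge 1-\alpha. \tag{1}$$
In regression, $Y$ stands for a score such as the absolute residual of a model fitted on other subjects.

Dunn, Wasserman and Ramdas (2023) introduced this problem and proposed CDF pooling, single subsampling and repeated subsampling. Their motivating example is a medical database, and they require the sizes $N_j$ to be set before any data are seen. In such a database, however, a worrying reading may lead to more visits, and a reassuring one to discharge. We ask how far their results extend to this situation.

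There are two questions.

1. **Coverage.** How badly can pooling and subsampling fail? We show that their worst-case miscoverage has order $\sqrt\alpha$. The failure is shared by every method that ignores time order and is uniformly consistent when sizes depend only on $P_j$.
2. **Precision.** The first measurements $Y_{11},\ldots,Y_{k1}$ remain iid, so they give a valid threshold. How much can the later measurements add? We prove a lower bound for all valid thresholds and construct a method that matches it up to constants, down to errors of order $1/k$.

The second answer depends only on the lower tail of the size distribution. For example, take identical subjects and geometric record lengths. Repeated measurements then improve on the rate $k^{-1/2}$ only if the mean length is of larger order than $\sqrt k$.

### 1.1 Related Work

The closest work is Lee, Barber and Willett (2023). Their hierarchical conformal prediction (HCP) is a finite-sample version of CDF pooling, and they raise the guarantee for split repeated subsampling to $1-\alpha$. They let $N_j$ depend on $P_j$, but each record must be exchangeable given its length. Outcome-dependent stopping breaks this condition. Mallick et al. (2026) extend HCP to partly observed subjects, assuming that sizes are independent of the group distributions.

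Subsampling and inverse-size weighting are standard remedies for informative cluster size (Hoffman, Sen and Weinberg 2001; Williamson, Datta and Satten 2003). Nevalainen, Datta and Oja (2014) also discuss using each cluster's first observation. The bias of a stopped average is classical (Chow and Robbins 1965; Shin, Ramdas and Rinaldo 2019), and Stadje (2008) studies the extreme running average of Bernoulli trials. We know of no earlier coverage guarantees for pooling, or lower bounds on precision, in hierarchical prediction with outcome-dependent sizes.

Several of our tools are borrowed. The lower bounds use the $\chi^2$ argument of Chapman and Robbins (1951). One step uses the sample–resample device of Barber (2020) and reflects a phenomenon described by Robins and Ritov (1997). The successive comparisons in Method 2 resemble those of Lepski (1990).

### 1.2 Paper Outline

Section 2 gives the model. Section 3 treats methods that ignore time order. Sections 4 and 5 give methods that use it, with asymptotic and finite-sample lower bounds respectively. Section 6 works through examples, and Section 7 concludes. Appendix A contains the proofs.

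## 2. BACKGROUND ON HIERARCHICAL CONFORMAL PREDICTION

**The Model.** A *law* is a joint distribution of $(P,N,Y_1,Y_2,\ldots)$ in which the real variables $Y_i$ are iid from $P$ given $P$, and $N\in\{1,2,\ldots\}$. Subjects are iid from this law. We distinguish four nested classes, in which sizes are:

- *independent*, if $N$ is independent of $(P,Y_1,Y_2,\ldots)$;
- *informative*, if $N$ is independent of the measurements given $P$;
- *sequential*, if $\Pr(N=m\mid P,Y_1,Y_2,\ldots)$ depends only on $(P,Y_1,\ldots,Y_m)$ for each $m$;
- *arbitrary*, if there is no restriction.

Conditionally on the sizes, the first class is the model of Dunn et al. The second is the hierarchical iid model of Lee et al. The third allows optional stopping, and the fourth also allows a record to be shortened in hindsight.

Write $\tau=1-\alpha\in(0,1)$ and $\nu_m=\Pr(N=m)$. Let $F$ be the marginal CDF of $Y_1$, and let $\hat F_{j,m}$ be the empirical CDF of $Y_{j1},\ldots,Y_{jm}$. We set $\inf\emptyset=\infty$, and every CDF equals 1 at $\infty$ and 0 at $-\infty$.

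**Validity and Precision.** A threshold $T$ is a possibly randomized function of the records. Its coverage given the training data and its own randomness is $F(T)$. We call $T$ *valid* for a class if $\mathbb EF(T)\ge\tau$, which is (1), under every law in that class. For continuous $F$, we measure precision by
$$R(T)=\{\mathbb E(F(T)-\tau)^2\}^{1/2}.$$
In that case we fix $t$ with $F(t)=\tau$ and describe the variation between subjects by $\sigma^2=\operatorname{Var}\{P((t,\infty))\}$.

**Pooling and Subsampling.** Consider
$$T^{\rm pool}=\inf\Big\{y:\sum_{j=1}^kH_j(y)\ge\tau(k+1)\Big\}. \tag{2}$$
Taking $H_j=\hat F_{j,N_j}$ gives HCP. Taking $H_j$ to be the empirical CDF of $b$ independent uniform draws from record $j$ gives the score versions of single ($b=1$) and repeated subsampling. Plain CDF pooling is HCP with $\alpha$ replaced by $\alpha+\tau/(k+1)$. These identifications are due to Lee et al., as is the argument for the next lemma.

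**Lemma 1.** *If $H_1,\ldots,H_k$ are iid random CDFs with mean $G$, then the threshold (2) satisfies $\mathbb EG(T^{\rm pool})\ge\tau$.*

With informative sizes, the choices above all have $G=F$, which gives validity. With sequential sizes, this identity can fail.

## 3. PREDICTION FROM UNORDERED RECORDS

### 3.1 Pooling and Subsampling

**Theorem 1.** *Let $T^{\rm pool}$ be the HCP or subsampling threshold in (2).*

*(a) For arbitrary sizes and every $k$, $\Pr(Y>T^{\rm pool})\le\sqrt{\alpha/\log2}$.*

*(b) If $0<q<\sqrt\alpha$, some law with sequential sizes has $\liminf_{k\to\infty}\Pr(Y>T^{\rm pool})\ge q$.*

*(c) If $q>0$ and $q^2\log2<\alpha(1-q)$, some law with arbitrary sizes has the same property. Hence the constant in (a) is sharp as $\alpha\to0$.*

The law in (b) is a simple screening rule. Every subject has $P=\mathrm{Unif}(0,1)$, and
$$N=1\ \text{ if } Y_1\le1-q,\qquad N=\ell\ \text{ otherwise}, \tag{3}$$
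for a large $\ell$. A low first reading keeps its full weight, while a high one is diluted by the follow-up.

### 3.2 A Lower Bound

Call $T$ *order-blind* if permuting the entries within each record leaves its conditional distribution unchanged.

**Theorem 2.** *Let $T$ be order-blind. Suppose $R(T)\le r$ for every law with informative sizes and continuous $F$. Then for $0<q<\sqrt\alpha$,*
$$\sup_{\text{sequential laws}}\Pr(Y>T)\ \ge\ q\Big\{1-\frac{r^2}{(\alpha-q^2)^2}\Big\}.$$

If $r\to0$ as $k\to\infty$, the worst-case miscoverage is at least $\sqrt\alpha-o(1)$. Running (2) at level $\alpha^2\log2$ restores validity by Theorem 1(a), but it overcovers heavily. A method that is both valid and precise must use time order.

## 4. PREDICTION FROM ORDERED RECORDS: A FIXED POPULATION

In this section the law stays fixed as $k$ grows. Let $n_0=\min\{m:\nu_m>0\}$, and for continuous $F$ put
$$v=\sigma^2+\frac{\alpha\tau-\sigma^2}{n_0}.$$
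For comparison, HCP with independent sizes has $kR^2\to\sigma^2+(\alpha\tau-\sigma^2)\mathbb E(1/N)$, by Lemma 3 in the appendix.

### 4.1 Method 0: First Measurements

Apply (2) with $H_j=\hat F_{j,1}$. This is ordinary conformal prediction on $k$ iid points. It is valid for arbitrary sizes, and $kR^2\to\alpha\tau$ when $F$ is continuous.

### 4.2 Method 1: Truncated Pooling

Let $\hat n_0=\min_jN_j$ and
$$T^{\rm trunc}=\inf\Big\{y:\sum_{j=1}^k\hat F_{j,\hat n_0}(y)\ge\tau(k+1)+1\Big\}.$$

**Theorem 3.** *$T^{\rm trunc}$ is valid for arbitrary sizes, and it is finite if $k\ge2/\alpha-1$. Under any fixed law with continuous $F$, we have $kR(T^{\rm trunc})^2\to v$ and $\mathbb EF(T^{\rm trunc})=\tau+o(k^{-1/2})$.*

### 4.3 A Lower Bound

Truncation looks wasteful, since one short record causes most of the data to be discarded. Asymptotically, this loss cannot be avoided, even when the sizes happen to be independent of the data.

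**Theorem 4.** *For each $k$, let $T_k$ be valid for sequential sizes. Under every fixed law with independent sizes and continuous $F$,*
$$\liminf_{k\to\infty}kR(T_k)^2\ge v/e .$$
*If also $\mathbb EF(T_k)=\tau+o(k^{-1/2})$ under that law, then $\liminf_k kR(T_k)^2\ge v$. Both conclusions hold even if validity is required only for laws, possibly discrete, in which $N$ is a nonrandomized stopping time of the measurements alone.*

If a positive fraction of subjects is measured only once, then $v=\alpha\tau$. In that case Method 0 already attains the second bound.

## 5. PREDICTION FROM ORDERED RECORDS: FINITE SAMPLES

For finite $k$, sufficiently rare short records should do little harm. To quantify this, define
$$w(m,n)=\begin{cases}\min\big\{1,\sqrt{\log(en/m)/m}\big\},&m<n,\\ 0,&m\ge n,\end{cases}\qquad A(n)=\mathbb E\,w(N,n).$$
The *effective group size* is
$$n_*=\max\{n\in\{1,\ldots,k\}:A(n)\le(kn)^{-1/2}\}.$$
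It depends only on $\nu$ and $k$. Since $A(1)=0$ and $A$ is nondecreasing, every $n\le n_*$ satisfies the defining inequality. Since $w(m,n)\ge n^{-1/2}$ for $m<n$,
$$\Pr(N<n_*)\le k^{-1/2}. \tag{4}$$

### 5.1 Method 2: Checked Doubling

We want an estimate of each subject's CDF that is unbiased and has variance $O(1/n)$. We also want every prefix of the sequence to determine the estimate up to a small error *with certainty*. A bound that holds with high probability is not enough, because a stopping rule can select the exceptional sequences.

Fix a power of two $n$, and consider one subject's full sequence. Break ties with iid uniform labels. For $m=1,2,4,\ldots,n/2$, let $K_m$ be the two-sample Kolmogorov–Smirnov distance between the tie-broken measurements $1,\ldots,m$ and $m+1,\ldots,2m$. Let $M$ be the first such $m$ with $K_m>3w(m,n)$, and let $M=n$ if there is none. In words, we double the prefix for as long as the new half agrees with the old half.

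Let $N'$ be the largest power of two not exceeding $\min(N,n)$. Then $M'=\min(M,N')$ can be computed from the record. The method has two stages.

1. Put $k_0=\lfloor k/2\rfloor$ and $\hat A(n)=k_0^{-1}\sum_{j\le k_0}w(N_j,n)$. Choose the power of two $\hat n\le k$ that minimizes $\hat A(n)+(kn)^{-1/2}$.
2. For the remaining $k_1=k-k_0$ subjects, compute $M_j'$ with $n=\hat n$, and return
$$T^{\rm chk}=\inf\Big\{y:\sum_{j>k_0}\big[\hat F_{j,M_j'}(y)-10\,w(N_j,\hat n)\big]\ge\tau(k_1+1)\Big\}.$$

The threshold is finite exactly when $1+10\sum_{j>k_0}w(N_j,\hat n)\le\alpha(k_1+1)$.

**Theorem 5.** *For $k\ge2$, $T^{\rm chk}$ is valid for arbitrary sizes. There is an absolute constant $C$ such that, under every law with continuous $F$,*
$$R(T^{\rm chk})\le C\,\frac{\sigma+n_*^{-1/2}}{\sqrt k}.$$

Although $M$ depends on the data, the empirical CDF of the first $M$ measurements is exactly unbiased. This is because each check uses only ranks and treats its two halves symmetrically.

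### 5.2 A Matching Lower Bound

**Theorem 6.** *Let $k\ge4$ and $0\le s\le1/2$, and let $\nu$ be any size distribution with $n_*<k$. Suppose $T$ is valid for informative sizes. Then there is a law with sequential sizes, size distribution $\nu$, continuous $F$ and $\sigma\le s$ under which*
$$R(T)\ge\frac{\alpha\tau}{40}\cdot\frac{\max(s,n_*^{-1/2})}{\sqrt k}.$$

The proof compares two populations. In one, all subjects are alike, and those with high early readings tend to leave. In the other, some early leavers have a different distribution. Their records are statistically close, but they require different thresholds.

Theorems 5 and 6 give our main result. For $k$, $s$ and $\nu$ as in Theorem 6,
$$\inf_{T}\ \sup\ R(T)\ \asymp\ \frac{s+n_*^{-1/2}}{\sqrt k}, \tag{5}$$
with constants depending only on $\alpha$. The infimum is over thresholds valid for sequential sizes. The supremum is over sequential laws with size distribution $\nu$, continuous $F$ and $\sigma\le s$. The same statement holds with "arbitrary" in place of "sequential." Method 2 attains the rate without knowing $s$ or $\nu$.

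## 6. EXAMPLES

**Screening.** Take $\alpha=0.1$ and rule (3) with $\ell=10$ and $q=0.28$. The expected fraction of a record above $1-q$ is $q(1+9q)/10<0.1$. Hence nominal 90% sets from (2) have limiting coverage at most 72%. By Theorem 1(a), no rule takes their coverage below 62%.

**A Few Single Visits.** Suppose $\sigma=0$ and sizes are independent, with $\nu_1=0.01$ and $\nu_{100}=0.99$. HCP has $kR^2\to0.0199\,\alpha\tau$. By Theorem 4, protection against optional stopping multiplies this limit by at least 18. The factor is at least 50 for methods that overcover by $o(k^{-1/2})$.

**Geometric Lengths.** Let $k\ge4$, and let $N$ be geometric with mean $\mu\in(1,k^{3/2}/4]$. Since $\nu_m\le1/\mu$,
$$A(n)\le\frac{\sqrt n}{\mu}\int_0^1\sqrt{\frac{\log(e/x)}x}\,dx\le\frac{4\sqrt n}\mu .$$
Thus $n_*\ge\lfloor\mu/(4\sqrt k)\rfloor$. Also, (4) and $\Pr(N<n)\ge1-e^{-(n-1)/\mu}$ give $n_*\le1+2\mu/\sqrt k<k$. For $s=0$, the rate (5) is therefore
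$$\min\{k^{-1/2},\,k^{-1/4}\mu^{-1/2}\}.$$
With independent sizes, Lemma 3 shows that HCP has error $O\big(\sqrt{\log(e\mu)/(k\mu)}+1/k\big)$. At $\mu=\sqrt k$, the two rates are $k^{-1/2}$ and $k^{-3/4}\sqrt{\log k}$.

## 7. CONCLUSION

When record lengths may respond to outcomes, the value of repeated measurements is governed by the shortest records. Truncated pooling is simple, valid, and asymptotically efficient in the sense of Theorems 3 and 4. Checked doubling is rate-optimal for every size distribution with $n_*<k$. Its constants are conservative, and we have not studied it by simulation.

Some gaps remain. When $n_*=k$, we have no lower bound matching the term $1/k$ in Theorem 5. For sequential sizes, we locate the worst-case miscoverage of pooling only between $\sqrt\alpha$ and $\sqrt{\alpha/\log2}$. Our lower bounds concern thresholds of a fixed score, and we have not treated prediction for an existing subject.

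## APPENDIX A: MATHEMATICAL DETAILS

Here $C$ denotes an absolute constant that may change between lines, and $\|\cdot\|_r$ is the $L^r$ norm. We use three standard inequalities.

- *Bernstein's inequality.* An average of $k$ iid variables in $[0,1]$ with variance at most $V$ exceeds its mean by $x$ or more with probability at most $\exp\{-kx^2/(2V+2x/3)\}$. The same bound holds for the lower tail.
- *Hoeffding's lemma.* If $X$ is centered and lies in an interval of length 1, then $\mathbb Ee^{\lambda X}\le e^{\lambda^2/8}$.
- *Massart (1990).* The empirical CDF of $m$ iid points is at sup distance more than $x$ from the true CDF with probability at most $2e^{-2mx^2}$.

### A.1 Three Lemmas

**Proof of Lemma 1.** Add an independent copy $H_{k+1}$, and let $T'=\inf\{y:\sum_{j\le k+1}H_j(y)\ge\tau(k+1)\}$. Then $T'\le T^{\rm pool}$, and $\sum_{j\le k+1}H_j(T')\ge\tau(k+1)$ by right continuity. Since $T'$ is symmetric in the $k+1$ CDFs,
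$$\mathbb EG(T^{\rm pool})=\mathbb EH_{k+1}(T^{\rm pool})\ge\mathbb EH_{k+1}(T')\ge\tau.\qquad\square$$

**Lemma 2.** *Let $B_1,B_2,\ldots$ be iid Bernoulli$(q)$ with $0<q<1$ and running averages $\bar B_n$. Then $I=\inf_n\bar B_n$ satisfies*
$$q^2\log2\le\mathbb EI\le\frac{q^2\log2}{1-q}.$$
*The lower bound also holds for $q\in\{0,1\}$.*

**Proof.** The endpoint cases are immediate. For $z\in(0,1)$, define $a$ by $z^a=1-q+qz$, and put $x=z^{1-a}=z/(1-q+qz)$. As $z$ increases from 0 to 1, $x$ increases from 0 to 1. Also, $a$ increases from 0 to $q$, because it is the slope of a chord from the origin of the strictly convex function $u\mapsto\log(1-q+qe^u)$.

*Step 1.* The event $\{I\ge a\}$ says that the walk $X_n=\sum_{i\le n}(B_i-a)$ never becomes negative. This requires $B_1=1$, so condition on that event.

The process $z^{X_n}$ is a martingale with $z^{X_1}=x$. Stopped when the walk first becomes negative, it is bounded, and its value at that time lies in $[1,z^{-a}]$. If that time never comes, it tends to zero, since $a<q$. By optional stopping, the conditional probability that the walk becomes negative lies in $[z,x]$. Therefore
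$$q(1-x)\le\Pr(I\ge a)\le q(1-z).$$
We have $I\le q$ almost surely. Integrating over $a\in(0,q)$, and then by parts, gives
$$q\int_0^1a\,dx\le\mathbb EI\le q\int_0^1a\,dz .$$

*Step 2.* We use the Frullani integral $\int_0^1(1-z)/\log(1/z)\,dz=\log2$. The inequality $-\log\{1-q(1-z)\}\le q(1-z)/(1-q)$ then gives the upper bound.

For the lower bound, put $\beta_1=\log\{(1-qx)/(1-q)\}$ and $\beta_2=\log(1/x)$. Then $a=\beta_1/(\beta_1+\beta_2)$. The logarithmic mean is at most the arithmetic mean, so
$$\frac1{a\beta_2}=\frac1{\beta_1}+\frac1{\beta_2}\le\frac{2-q-qx}{2q(1-x)}+\frac{1+x}{2(1-x)}=\frac1{q(1-x)}.$$
Thus $a\ge q(1-x)/\log(1/x)$, and integration completes the proof. $\square$

**Lemma 3.** *Let $H_1,\ldots,H_k$ be iid random CDFs with continuous mean $F$ and average $\bar H$. Put $V=\operatorname{Var}H_1(t)$.*

*(a) Suppose random variables $T$ and $d\ge0$ satisfy $\bar H(T)\ge\tau$, and $\bar H(y)\le\tau+d$ for all $y<T$. Then, for $r\in\{2,4\}$,*
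$$\|F(T)-\tau\|_r\le C\big(\sqrt{V/k}+1/k+\|d\|_r\big).$$

*(b) Fix the law of $H_1$, with $V>0$, and a constant $c\ge0$. For $T=\inf\{y:\bar H(y)\ge\tau+c/k\}$, we have $\sqrt k(F(T)-\tau)\Rightarrow N(0,V)$, and the first two moments converge.*

**Proof.** For $0<\tau+x<1$, let $y_x$ be the largest point with $F(y_x)=\tau+x$. Monotonicity gives $\mathbb E\{H_1(y_x)-H_1(t)\}^2\le|x|$. Hence $\operatorname{Var}H_1(y_x)\le2V+2|x|$, and this variance tends to $V$ as $x\to0$.

(a) Let $x>0$. If $F(T)>\tau+x$ and $2d\le x$, then $y_x<T$, so $\bar H(y_x)\le F(y_x)-x/2$. If $F(T)<\tau-x$, then $T<y_{-x}$, so $\bar H(y_{-x})\ge F(y_{-x})+x$. Bernstein's inequality gives
$$\Pr(|F(T)-\tau|>x)\le\Pr(2d>x)+2\exp\Big\{-\frac{kx^2}{18(V+x)}\Big\}.$$
Integrate against $rx^{r-1}dx$.

(b) The event $\{F(T)\le\tau+x/\sqrt k\}$ equals $\{\bar H(y_{x/\sqrt k})\ge\tau+c/k\}$. Its probability tends to $\Phi(x/\sqrt V)$ by the central limit theorem for bounded triangular arrays. Part (a) with $r=4$ and $d=c/k$ gives uniform integrability. $\square$

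### A.2 Proof of Theorem 1

(a) Fix $y$, and let $B_i=\mathbf 1\{Y_i>y\}$. For each choice of $H_j$ in the theorem, $1-G(y)=\mathbb E\bar B_N\ge\mathbb E\inf_n\bar B_n$. Apply Lemma 2 conditionally on $P$, and then Jensen's inequality:
$$1-G(y)\ge(\log 2)\,\mathbb E\{P((y,\infty))^2\}\ge(\log2)\{1-F(y)\}^2.$$
Lemma 1 and a second use of Jensen's inequality give $\alpha\ge(\log2)\Pr(Y>T^{\rm pool})^2$.

(b) Under (3), $1-G(1-q)=q\{1+(\ell-1)q\}/\ell$, which is less than $\alpha$ for large $\ell$. By the law of large numbers, $\Pr(T^{\rm pool}\le1-q)\to1$. On that event the conditional miscoverage is at least $q$.

(c) Take $P=\mathrm{Unif}(0,1)$ and $B_i=\mathbf 1\{Y_i>1-q\}$. Let $N$ be the first $n$ with $\bar B_n\le I+\eta$. For small $\eta>0$, Lemma 2 gives $1-G(1-q)<\alpha$. Conclude as in (b). $\square$

### A.3 Proof of Theorem 2

Let $Q_1$ be the law (3). Define $Q_0$, which has informative sizes, as follows. With probability $1-q$, take $P=\mathrm{Unif}(0,1-q)$ and $N=1$. Otherwise take $P=\mathrm{Unif}(0,1)$ and $N=\ell$. Under $Q_0$ we have $F(1-q)=1-q^2$, so Markov's inequality gives
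$$Q_0(T\ge1-q)\le r^2/(\alpha-q^2)^2 .$$

Shuffle each record uniformly, which does not change the distribution of $T$. Records of length 1 have the same density under both laws. Records of length $\ell$ have density $q$ under $Q_0$ and density $\bar B_\ell$ under $Q_1$, where $B_i=\mathbf 1\{y_i>1-q\}$.

The total variation distance for one record is thus $\frac12\mathbb E|\bar B_\ell-q|\le\ell^{-1/2}$, where the expectation is over iid uniform measurements. Hence
$$Q_1(Y>T)\ge q\,Q_1(T<1-q)\ge q\Big\{1-\frac{r^2}{(\alpha-q^2)^2}-\frac k{\sqrt\ell}\Big\}.$$
Let $\ell\to\infty$. $\square$

### A.4 Proof of Theorem 3

The threshold is finite exactly when $\tau(k+1)+1\le k$, which is the stated condition. Otherwise validity is trivial.

Add an independent subject $k+1$. For each $i\le k+1$, let $n_{-i}$ and $T_{-i}$ be the minimum size and the threshold computed without subject $i$. They are independent of that subject's full sequence, including its unobserved part. Therefore
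$$\mathbb EF(T^{\rm trunc})=\frac1{k+1}\,\mathbb E\sum_{i\le k+1}\hat F_{i,n_{-i}}(T_{-i}).$$
Let $n$ be the minimum of all $k+1$ sizes, and let $T'=\inf\{y:\sum_{j\le k+1}\hat F_{j,n}(y)\ge\tau(k+1)+1\}$. For all but at most one $i$, we have $n_{-i}=n$, and hence $T_{-i}\ge T'$. The sum above is therefore at least $\sum_i\hat F_{i,n}(T')-1\ge\tau(k+1)$.

For the limits, note that $\hat n_0=n_0$ except with probability $(1-\nu_{n_0})^k$. Apply Lemma 3(b) to $H_j=\hat F_{j,n_0}$, which has mean $F$ and variance $v>0$ at $t$. $\square$

### A.5 Proof of Theorem 4

Call the given law $Q_0$. Put $B_i=\mathbf 1\{Y_i>t\}$, $p=P((t,\infty))$ and $\psi=\bar B_{n_0}-\alpha$. Then $|\psi|\le1$, $\mathbb E_0\psi=0$ and $\mathbb E_0\psi^2=v$.

*Step 1: A perturbation whose score involves only the first $n_0$ measurements.* Let $a=\nu_{n_0}/2$, $0<\theta\le a$ and $\gamma=\theta/a$. Define $Q_\theta$ as a mixture.

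- With probability $a$, draw $P$ from $\{1+\gamma(p-\alpha)\}\Pi(dP)$. Give the subject the distribution with density $1+\gamma(\mathbf 1\{y>t\}-p)/n_0$ relative to $P$, and set $N=n_0$.
- With probability $1-a$, draw $P\sim\Pi$ and measurements from $P$. For $m>n_0$, set $N=m$ with conditional probability $\nu_m(1+\theta\psi)/(1-a)$. Otherwise set $N=n_0$.

The second rule is well defined because $(1-2a)(1+\theta)\le1-a$. The resulting law has sequential sizes.

Consider the likelihood ratio of the pair $(P,\text{record})$ against $Q_0$, where $P$ is the distribution first drawn. On $\{N>n_0\}$ it equals $1+\theta\psi$. On $\{N=n_0\}$ it equals
$$\frac{aL+(1-a)-(1-2a)(1+\theta\psi)}{2a},\qquad L=\{1+\gamma(p-\alpha)\}\prod_{i\le n_0}\Big\{1+\frac{\gamma(B_i-p)}{n_0}\Big\}.$$
Since $L=1+\gamma\psi+O(\theta^2)$ uniformly, both expressions are $1+\theta\psi+O(\theta^2)$. Averaging over $P$, the likelihood ratio of the record is also $\lambda_\theta=1+\theta\psi+O(\theta^2)$.

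*Step 2: The marginal CDF.* The first measurement is always observed, so uniformly in $y$,
$$F_\theta(y)=F(y)-\theta c(y)+O(\theta^2),\qquad c(y)=\mathbb E_0[\psi\mathbf 1\{Y_1>y\}].$$
Exchangeability gives $c(t)=v$, and $|\psi|\le1$ gives $|c(y)-v|\le|F(y)-\tau|$. The CDF $F_\theta$ is continuous because $\lambda_\theta$ is bounded.

*Step 3: Change of measure.* Fix $z>0$ and put $\theta=z/\sqrt k$. Let $W=\sqrt k(F(T_k)-\tau)$ and $\Lambda=\prod_j\lambda_\theta(\mathcal D_j)$. Then
$$\mathbb E_0\Lambda^2=\{1+\theta^2v+O(\theta^3)\}^k\to e^{z^2v}.$$
Let $\rho=\liminf\|W\|_2$, which we may assume finite, and pass to a subsequence attaining it. Validity under $Q_\theta$ and Step 2 imply
$$\mathbb E_0[\Lambda W]\ge zv-zk^{-1/2}\,\mathbb E_0[\Lambda|W|]-O(k^{-1/2})=zv-o(1).$$
By Cauchy–Schwarz, $\rho^2\ge z^2v^2e^{-z^2v}$. Taking $z=v^{-1/2}$ gives $\rho^2\ge v/e$.

If $\mathbb E_0W\to0$, we may replace $\Lambda$ by $\Lambda-1$ on the left. Then $\rho^2\ge z^2v^2/(e^{z^2v}-1)$, and letting $z\downarrow0$ gives $\rho^2\ge v$.

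*Step 4: Stopping times of the measurements alone.* We show that validity for these laws implies validity for every sequential law with continuous $F$, which is all that Step 3 used. For such a law, draw an independent uniform variable $\xi$ and represent $N$ as the first $m$ with $\Pr(N\le m\mid P,Y_1,\ldots,Y_m)\ge\xi$. This is a stopping rule indexed by $(P,\xi)$.

Fix integers $J$ and $\ell$. Draw $J$ independent pairs $(P_g,\xi_g)$, and let $\hat P_g$ be the empirical distribution of $J$ draws from $P_g$. Since $F$ is continuous, the $\hat P_g$ have disjoint supports almost surely.

Given these draws, define a new law. Pick $g$ uniformly, take measurements from $\hat P_g$, and apply the rule indexed by $(P_g,\xi_g)$, capped at $\ell$. The first measurement identifies $g$, so the size is a nonrandomized stopping time of the measurements. Thus $T_k$ has coverage at least $\tau$ under this law.

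Now average over the construction. As $J\to\infty$, with probability tending to one, the $k+1$ subjects pick distinct $g$ and none samples the same index twice in its first $\ell$ measurements. On that event, the records and the test point follow the original law with $N$ replaced by $\min(N,\ell)$. Letting $J\to\infty$ and then $\ell\to\infty$ proves the claim. $\square$

### A.6 Proof of Theorem 5

In Steps 1–3, fix $n$ and one subject, and drop the subject index. Write $F_P$ for the CDF of $P$. All sums over $m$ run over powers of two.

*Step 1: $\mathbb E[\hat F_M\mid P]=F_P$.* Condition on $P$, and let $\hat F_m^+$ be the empirical CDF of measurements $m+1,\ldots,2m$. Then
$$\hat F_M=\hat F_1+\tfrac12\sum_{m<n}\mathbf 1\{M\ge m\}\,\mathbf 1\{K_m\le3w(m,n)\}\,(\hat F^+_m-\hat F_m).$$
The event $\{M\ge m\}$ depends only on the relative ranks of the first $m$ labeled measurements. Those ranks are independent of the pair consisting of the unordered first block of $m$ and the unordered second block of $m$.

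The remaining factor depends only on that pair. It changes sign when the two blocks are swapped, so its mean is zero. Hence every term of the sum has mean zero.

*Step 2: $\operatorname{Var}\hat F_M(t)\le\sigma^2+1/n$.* Given $P$, the tie-broken ranks are distributed as those of iid uniform variables. If $w(m,n)=1$, the check at $m$ cannot fail. Otherwise, Massart's inequality applied to each half gives
$$\Pr\{K_m>3w(m,n)\mid P\}\le4\exp\{-\tfrac92\log(en/m)\}\le(m/n)^4 .$$
The fourth central moment of an average of $m$ iid Bernoulli variables is at most $3/(16m^2)\le1/(2m)^2$. Splitting on the value of $M$ and using Cauchy–Schwarz,
$$\mathbb E\big[\{\hat F_M(t)-F_P(t)\}^2\mid P\big]\le\frac1{4n}+\sum_{m<n}\frac{m^2}{n^2}\cdot\frac1{2m}\le\frac1n .$$
The claim follows from Step 1 and the law of total variance.

*Step 3: $\sup_y|\hat F_M(y)-\hat F_{M'}(y)|\le10\,w(N,n)$ for every sequence and every $N$.* If $M\ne M'$, then $N<n$ and $N/2<N'=M'<M$. Every check with $N'\le m<M$ has passed, and $\sup_y|\hat F_{2m}-\hat F_m|\le K_m/2$. The distance is therefore at most
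$$\frac32\sum_{m\ge N'}\sqrt{\frac{\log(en/N')}m}\le\frac32\cdot\frac{\sqrt{2(1+\log2)}}{1-2^{-1/2}}\sqrt{\frac{\log(en/N)}N}\le10\sqrt{\frac{\log(en/N)}N}.$$
It is also at most 1.

*Step 4: Validity and precision given $\hat n$.* Condition on the first $k_0$ subjects, and write $n=\hat n$. For $j>k_0$, the possibly unobserved CDFs $H_j=\hat F_{j,M_j}$ are iid with mean $F$. By Step 3,
$$H_j-20\,w(N_j,n)\ \le\ \hat F_{j,M'_j}-10\,w(N_j,n)\ \le\ H_j .$$
The right inequality shows that $T^{\rm chk}$ is at least the threshold (2) formed from these $k_1$ CDFs. Lemma 1 now gives validity.

The two inequalities also verify the hypothesis of Lemma 3(a), with $d=k_1^{-1}\{1+20\sum_{j>k_0}w(N_j,n)\}$. Since $0\le w\le1$, the variance of $w(N,n)$ is at most $A(n)$, so $\|d\|_2\le C\{A(n)+1/k\}$. Put $\phi(n)=(kn)^{-1/2}$, which is at least $1/k$. Then
$$\big(\mathbb E[\{F(T^{\rm chk})-\tau\}^2\mid\hat n]\big)^{1/2}\le C\{\sigma/\sqrt k+A(\hat n)+\phi(\hat n)\}. \tag{6}$$

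*Step 5: The choice of $\hat n$.* For $X\in[0,1]$, convexity gives $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Markov's inequality, $\Pr\{A(n)-2\hat A(n)>x\}\le e^{-k_0x/2}$.

Let $S=\max_n\{A(n)-2\hat A(n)-\phi(n)\}_+$, where $n$ runs over powers of two up to $k$. Since $k_0\ge k/3$,
$$\Pr(S>x)\le e^{-kx/6}\sum_ne^{-\sqrt{k/n}/6}\le Ce^{-kx/6}.$$
Thus $\|S\|_2\le C/k$. Let $n^\circ$ be the largest power of two not exceeding $n_*$. By the definition of $\hat n$,
$$A(\hat n)+\phi(\hat n)\le2\{\hat A(\hat n)+\phi(\hat n)\}+S\le2\{\hat A(n^\circ)+\phi(n^\circ)\}+S .$$
We have $\|\hat A(n^\circ)\|_2\le C\{A(n^\circ)+1/k\}$ and $A(n^\circ)\le\phi(n^\circ)\le\sqrt2\,\phi(n_*)$. Hence the right side has $L^2$ norm at most $C\phi(n_*)$. Substituting in (6) completes the proof. $\square$

### A.7 Proof of Theorem 6

Let $h(y)=\mathbf 1\{y>\tau\}-\alpha$ on $[0,1]$.

*Step 1: A two-point bound.* Suppose the marginal of $Y_1$ is uniform under $Q_0$ and has density $1+\Delta h$ under $Q_1$, where $0\le\Delta\le1$. Suppose $Q_1$ has informative sizes, and the laws of one record satisfy $\chi^2(Q_1\|Q_0)\le1/k$. We claim that under $Q_0$,
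$$R(T)\ge\frac{\alpha\tau\Delta}{2\sqrt e}. \tag{7}$$
The marginal CDFs satisfy $F_0(\tau)-F_1(\tau)=\alpha\tau\Delta$. Since $|h|\le1$, for every $y$,
$$F_1(y)\le F_0(y)-\alpha\tau\Delta+\Delta|F_0(y)-\tau| .$$
Validity under $Q_1$ gives $\alpha\tau\Delta\le2\,\mathbb E_1|F_0(T)-\tau|$. By Cauchy–Schwarz, the right side is at most $2(1+1/k)^{k/2}R(T)$. This proves (7).

*Step 2: Variation between subjects.* Let sizes be independent with distribution $\nu$, and let $P$ have density $1\pm sh$. Give the two signs probabilities $1/2$ under $Q_0$ and $(1\pm k^{-1/2})/2$ under $Q_1$.

The $\chi^2$ divergence between the laws of the sign is $1/k$, and passing to the record cannot increase it. Under $Q_0$, $\sigma=s\alpha\tau\le s$. Thus (7) applies with $\Delta=s/\sqrt k$.

*Step 3: Selecting the shortest records.* Put $n=n_*+1\le k$ and $w_m=w(m,n)$, so that $A(n)>(kn)^{-1/2}$. By taking mass from $\nu$ in increasing order of size, we can find $m_0<n$ and numbers $\varepsilon_m\in[0,\nu_m]$ with
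$$\varepsilon_m=\nu_m\ \ (m<m_0),\qquad\varepsilon_m=0\ \ (m>m_0),\qquad\sum_m\varepsilon_mw_m=(kn)^{-1/2}.$$
For $m\le m_0$, put $r_m=\sqrt{n/m}\ge1$. Since $w_m\ge m^{-1/2}$,
$$u:=\sum_m\varepsilon_m\le\sum_m\varepsilon_mr_m\le k^{-1/2}\le\tfrac12 . \tag{8}$$

From here on, $\mathbb E$ refers to iid uniform measurements. For $m\le m_0$, define
$$L_m=\prod_{i\le m}\{1+w_mh(Y_i)/2\},\qquad V_m=\min(L_m,\sqrt k\,r_m)-\mathbb E\min(L_m,\sqrt k\,r_m).$$
Then $\mathbb EL_m=1$ and $-1\le V_m\le\sqrt k\,r_m$. The inequality $1+x\le e^x$ and Hoeffding's lemma give
$$\mathbb EL_m^2\le\mathbb EL_m^3\le e^{9mw_m^2/32}\le(en/m)^{9/32}\le2r_m^2 . \tag{9}$$
Finally, put
$$Z=1-\frac{\sum_m\varepsilon_mV_m}{4(1-u)}.$$
Then $\mathbb EZ=1$, and $Z\ge1/2$ by (8).

*Step 4: The two populations.* Under $Q_0$, every subject has $P=\mathrm{Unif}(0,1)$, and $N=m$ with conditional probability
$$f_0(m)=\varepsilon_m(1+V_m/4)+(\nu_m-\varepsilon_m)Z .$$
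These probabilities are nonnegative, sum to one, and have means $\nu_m$. The variable $Z$ depends only on $Y_1,\ldots,Y_{m_0}$, and its coefficient vanishes for $m<m_0$. So $f_0(m)$ depends only on $Y_1,\ldots,Y_m$. Hence $Q_0$ has sequential sizes with distribution $\nu$ and $\sigma=0$, and $f_0(m)$ is the density of its records of length $m$.

Under $Q_1$, with probability $\varepsilon_m/4$ a subject has density $1+w_mh/2$ and size $m$. With probability $\nu_m-\varepsilon_m/4$, it has the uniform density and size $m$. This law has informative sizes, and its record density is
$$f_1(m)=\varepsilon_m\{1+(L_m-1)/4\}+(\nu_m-\varepsilon_m).$$
Its marginal density is $1+\Delta h$, where
$$\Delta=\tfrac18\sum_m\varepsilon_mw_m=\frac1{8\sqrt{kn}}\ge\frac1{8\sqrt{2kn_*}}.$$

*Step 5: The divergence.* Apply $(x+x')^2/(y+y')\le x^2/y+x'^2/y'$ to the two terms of the densities. Since $1+V_m/4\ge3/4$ and $Z\ge1/2$,
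$$\chi^2=\sum_m\mathbb E\frac{\{f_1(m)-f_0(m)\}^2}{f_0(m)}\le\frac1{12}\sum_m\varepsilon_m\mathbb E(L_m-1-V_m)^2+2(1-u)\,\mathbb E(Z-1)^2 .$$
The variable $L_m-1-V_m$ is the centered version of $(L_m-\sqrt k\,r_m)_+$. By (9), its second moment is at most $\mathbb EL_m^3/(\sqrt k\,r_m)\le2r_m/\sqrt k$. By (8), the first term is therefore at most $1/(6k)$.

By Minkowski's inequality, (8) and (9), the second term is at most
$$\frac1{8(1-u)}\Big(\sum_m\varepsilon_m\|V_m\|_2\Big)^2\le\frac14\Big(\sqrt2\sum_m\varepsilon_mr_m\Big)^2\le\frac1{2k}.$$
Thus $\chi^2\le1/k$, and (7) gives
$$R(T)\ge\frac{\alpha\tau}{16\sqrt{2e}\,\sqrt{kn_*}}\ge\frac{\alpha\tau}{40\sqrt{kn_*}}.$$
Taking whichever of this law and the law of Step 2 gives the larger bound proves the theorem. $\square$
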